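# A Gale–Nikaido Theorem for the Second-Order Cone under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gale–Nikaido theorem says that a map whose Jacobian is a P-matrix throughout a rectangle is injective there. Over the second-order cone, the role of P-matrices is played by the matrices with the globally uniquely solvable (GUS) property, which were characterized by Yang and Yuan. We ask whether the theorem survives this substitution in dimension $n\ge3$. On the order intervals of the cone, which are the analogues of rectangles, it does not. On the whole space it does, under a growth condition along the boundary directions of the cone. The condition holds whenever $\|f(x)\|=o(\|x\|^2)$, and so for all Lipschitz maps. We prove that a $C^1$ map of $\mathbb R^n$ which satisfies it, and whose Jacobian has the GUS property everywhere, is injective, and that each of its second-order cone complementarity problems has at most one solution. Neither monotonicity nor properness is assumed. Whether the growth condition can be removed is left open.

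**Key words.** Second-order cone; Nonlinear complementarity problem; Globally uniquely solvable property; Global univalence

**AMS subject classifications.** 90C33, 26B10

## 1 Introduction

For $f:\mathbb R^n\to\mathbb R^n$ and $q\in\mathbb R^n$, the classical complementarity problem asks for $x$ with

$$x\ge0,\qquad f(x)+q\ge0,\qquad x^T(f(x)+q)=0.\tag{1.1}$$

When $f(x)=Mx$, it has exactly one solution for every $q$ if and only if $M$ is a P-matrix [4]. This linear fact has a nonlinear counterpart. If the Jacobian $f'(x)$ is a P-matrix at every point of a rectangle $D$, bounded or not, then:

(1) $f$ is injective on $D$ (Gale and Nikaido [7]);

(2) $f$ is a P-function on $D$, so (1.1) has at most one solution in $D$ (Moré and Rheinboldt [12]).

The hypothesis is purely pointwise. In contrast with Hadamard's global inverse function theorem, nothing is assumed about properness or the size of $f'(x)^{-1}$.

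Now replace the orthant by the second-order cone

$$\mathcal K=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\|\bar x\|\le x_1\},$$

and consider

$$SOCCP(f,q):\qquad x\in\mathcal K,\qquad f(x)+q\in\mathcal K,\qquad x^T(f(x)+q)=0.\tag{1.2}$$

A matrix $M$ has the *GUS property* if (1.2) with $f(x)=Mx$ has exactly one solution for every $q$ [8]. Yang and Yuan [16] characterized these matrices through the pencil $M-sJ$, where $J=\mathrm{diag}(1,-1,\dots,-1)$. They showed that the cones $(M-sJ)\mathcal K$ form two nested families, that the class is closed under transposition, and that it contains indefinite matrices. Their description suggests the following question.

*If $f'(x)$ has the GUS property at every point, must $f$ be injective, and must (1.2) have at most one solution?*

For $n=2$ the cone is a rotated quadrant, and (1) and (2) give the answer. For $n\ge3$ we have not found the question in the literature. Nonlinear P-type properties over symmetric and homogeneous cones were studied by Tao and Gowda [15], by Chua, Lin and Yi [2, 3], and by Kong, Tunçel and Xiu [9]. Those properties are imposed on pairs of points, whereas our task is to derive a statement about pairs from the Jacobian alone. The regularity theory for non-polyhedral cones, recently advanced by Ma and Sun [10], is local.

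Spectral tests do not settle the question either. A GUS matrix has no eigenvalue in $(-\infty,0]$ [8]. This condition on the Jacobian forces injectivity in the plane [6], but not in general dimension [14].

The answer depends on the domain. It is negative on every order interval $(a+\mathcal K)\cap(b-\mathcal K)$ with nonempty interior, and even on a half-space (Example 4.1). Thus the classical route through rectangles is closed. On the whole space the answer is positive under the following condition.

**Condition (G).** For each unit vector $\xi\in bd(\mathcal K)\cup-bd(\mathcal K)$, at least one of the following holds:

(G1) $\|f(x^k)\|/\|x^k\|^2\to0$ whenever $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to\xi$;

(G2) $\sup_{t\in\mathbb R}\xi^Tf(z+t\xi)=+\infty$ for every $z\in\mathbb R^n$.

Every map with bounded Jacobian satisfies (G). Our main result, Theorem 4.1, shows that if a $C^1$ map on $\mathbb R^n$ satisfies (G) and has GUS Jacobians everywhere, then it is injective and (1.2) has at most one solution.

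The proof establishes a nonlinear version of the nesting found in [16]. If a pair of points violates it, we fix one point and move the other so as to minimize, essentially, their Lorentzian distance. Condition (G) ensures that the minimum is attained. The Lagrange multipliers at a minimum then violate the nesting for the *transposed* Jacobian.

The rest of the paper is arranged as follows. Section 2 fixes the notation and extracts what we need from [16]. Section 3 studies $f$ along the directions of the cone and proves the compactness estimate. Section 4 contains the main theorem, its corollaries and the examples. Section 5 concludes.

## 2 Notations and Preliminaries

Throughout, $n\ge3$ and $\|\cdot\|$ is the Euclidean or operator norm. We write

$$[u,v]=u^TJv,\qquad A^\dagger=JA^TJ,$$

so that $[Au,v]=[u,A^\dagger v]$. Orthogonal complements such as $x^\perp$ are taken with respect to $[\cdot,\cdot]$.

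A vector $u$ is *timelike* if $[u,u]>0$, *spacelike* if $[u,u]<0$, and *null* if $u\ne0$ and $[u,u]=0$. It is *causal* if $[u,u]\ge0$, that is, if $u\in\mathcal K\cup-\mathcal K$. In particular $0$ is causal. The following facts are standard.

**Lemma 2.1.** *The following statements hold:*

(1) *$[u,v]\ge0$ for $u,v\in\mathcal K$. Two nonzero causal vectors with $[u,v]=0$ are null and parallel.*

(2) *The sum of two vectors of $\mathcal K$ lies in $int(\mathcal K)$ unless both lie on one boundary ray.*

(3) *If $x$ is spacelike, then $x^\perp$ contains a timelike vector. A subspace of dimension at least two that contains a timelike vector is spanned by its null vectors, and each of these is a limit of timelike vectors of the subspace.*

We quote the next theorem from [16, Thm. 3.1, Thm. 4.1 and Cor. 4.2]. Put $M_s=M-sJ$.

**Theorem 2.1** (Yang and Yuan). *A matrix $M$ has the GUS property if and only if:*

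(i) *$MJ$ has a unique nonnegative eigenvalue $\tau$, this eigenvalue is positive, and its eigenspace is spanned by a vector of $int(\mathcal K)$;*

(ii) *$M^TJ$ has an eigenvector for $\tau$ in $int(\mathcal K)$;*

(iii) *$\xi^TM\xi\ge0$ for all $\xi\in bd(\mathcal K)$;*

(iv) *$\xi^TM^{-1}\xi\ge0$ for all $\xi\in bd(\mathcal K)$.*

*In this case $M^T$ has the GUS property with the same $\tau$. The range of $M_\tau$ is $\{y:\theta^Ty=0\}$ for some $\theta\in int(\mathcal K)$, and*

$$M\mathcal K\setminus\{0\}\subset int(M_s\mathcal K)\quad(0<s<\tau),\qquad-\mathcal K\setminus\{0\}\subset int(M_s\mathcal K)\quad(s>\tau).\tag{2.1}$$

We shall use it in the following form.

**Lemma 2.2.** *Let $M$ have the GUS property, and let $B$ be either $JM$ or $(JM)^\dagger=JM^T$. Then $B$ is nonsingular and:*

(1) *$B\omega=\tau\omega$ for some $\omega\in int(\mathcal K)$, and $Bu\notin-\mathcal K$ for $0\ne u\in\mathcal K$.*

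(2) *$[B\xi,\xi]\ge0$ for null $\xi$, and $[Bu,u]\ge3\|B\|\,[u,u]$ for spacelike $u$.*

(3) *Let $u\neq0$ and $s>0$. If $Bu-su\in\mathcal K$, then $Bu\in int(\mathcal K)$ or $u\in-int(\mathcal K)$. In particular, if $Bu-su$ is causal, then $u$ or $Bu$ is timelike.*

(4) *$B$ has no null eigenvector.*

*Proof.* Since $M^T$ also has the GUS property, it suffices to treat $B=JM$. It is nonsingular by (i).

(1). Take for $\omega$ the image under $J$ of the eigenvector in (i). If $u\in\mathcal K$ and $Mu\in-\mathcal K$, then both $0$ and $u$ solve the linear problem with $q=-Mu$, so $u=0$.

(2). The first assertion is (iii). For the second, we may assume $u=(u_1,\bar u)$ with $0\le u_1<\|\bar u\|$. Let $\xi=(\|\bar u\|,\bar u)$. Then $\|u-\xi\|\le-[u,u]/\|\bar u\|$ and $\|u\|+\|\xi\|\le3\|\bar u\|$. Hence

$$[Bu,u]\ge[B\xi,\xi]-\|B\|\,\|u-\xi\|\,(\|u\|+\|\xi\|)\ge3\|B\|\,[u,u].$$

(3). We have $M_su=J(Bu-su)\in\mathcal K$. So the nonzero functional $z\mapsto u^Tz$ is nonnegative on $M_s^T\mathcal K$ and positive on its interior. Apply (2.1) to $M^T$. If $s<\tau$, then $k^TMu>0$ for all $0\ne k\in\mathcal K$, so $Bu\in int(\mathcal K)$. If $s>\tau$, then $k^Tu<0$ for all such $k$, so $u\in-int(\mathcal K)$. If $s=\tau$, then $\theta^TM_\tau u=0$ forces $M_\tau u=0$. Thus $u\in\mathbb R\omega$, and the assertion holds again.

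(4). Suppose $B\xi=\kappa\xi$ with $\xi$ null. We may take $\xi\in-\mathcal K$. Then $B\xi-s\xi\in\mathcal K$ for $s>\max\{\kappa,0\}$, contrary to (3). □

The pairs of increments that we need to control lie in the closed cone

$$\mathcal F=\Big\{(u,v):\ [u,u]\le0,\ \ [v,v]\le0,\ \ [u,v]\le-\sqrt{[u,u][v,v]}\Big\}.\tag{2.2}$$

**Lemma 2.3.** *The following statements hold:*

(1) *If neither $u$ nor $v$ is timelike and $v-su$ is causal for some $s>0$, then $(u,v)\in\mathcal F$.*

(2) *If $(u,v)\in\mathcal F$, then $\alpha v-\beta u$ is causal for some $\alpha,\beta\ge0$, not both zero. If $u$ and $v$ are spacelike, one can take $\alpha,\beta>0$.*

(3) *If $0<\epsilon<1$ and $(u-\epsilon v,\,v-\epsilon u)\in\mathcal F$, then $(u,v)\in\mathcal F$, and $v-su$ is causal for some $s$ with $\epsilon\le s\le1/\epsilon$.*

*Proof.* (1). Expanding $[v-su,v-su]\ge0$ gives

$$2[u,v]\le s^{-1}[v,v]+s[u,u]\le-2\sqrt{[u,u][v,v]}.$$

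(2). Choose $\alpha,\beta\ge0$, not both zero, with $\alpha\sqrt{-[v,v]}=\beta\sqrt{-[u,u]}$. Then

$$[\alpha v-\beta u,\alpha v-\beta u]\ge-\Big(\alpha\sqrt{-[v,v]}-\beta\sqrt{-[u,u]}\Big)^2=0.$$

(3). Put $U=u-\epsilon v$ and $V=v-\epsilon u$. Then $(1-\epsilon^2)u=U+\epsilon V$ and $(1-\epsilon^2)v=V+\epsilon U$. Since $[U,U]$, $[U,V]$ and $[V,V]$ are nonpositive, neither $u$ nor $v$ is timelike. By (2), a vector

$$\alpha V-\beta U=(\alpha+\epsilon\beta)v-(\beta+\epsilon\alpha)u$$

is causal. Take $s=(\beta+\epsilon\alpha)/(\alpha+\epsilon\beta)$ and apply (1). □

## 3 Behavior along the Cone

From now on we assume that **$f:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $f'(x)$ has the GUS property for every $x$**, except in the examples. We put

$$g=Jf,\qquad A(x)=g'(x)=Jf'(x).$$

Note that $[g(x),\xi]=\xi^Tf(x)$. The standing assumption and Condition (G) are both preserved when $f$ is replaced by $f(\cdot+z)-f(z)$ or by $-f(-\,\cdot)$.

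Condition (iii) says that $A(x)$ is cross-positive in the sense of [13]. Part (1) of the next lemma is the familiar integrated form of this property.

**Lemma 3.1.** *Let $\xi$ be null and $z\in\mathbb R^n$. Then:*

(1) *the function $t\mapsto[g(z+t\xi),\xi]$ is nondecreasing;*

(2) *$g(z+\xi)-g(z)\notin\mathbb R\xi$.*

*Proof.* Part (1) follows from Lemma 2.2 (2).

For (2), assume $z=0$ and $g(\xi)-g(0)\in\mathbb R\xi$. The function in (1) is then constant for $0\le t\le1$. Fix such a $t$. We have $[A(t\xi)\xi,\xi]=0$, so $\xi$ minimizes $\eta\mapsto[A(t\xi)\eta,\eta]$ on the smooth hypersurface of null vectors. Therefore

$$A(t\xi)\xi+A(t\xi)^\dagger\xi\in\mathbb R\xi.\tag{3.1}$$

By (1), the function $y\mapsto[g(y+t\xi)-g(y),\xi]$ is nonnegative on $\mathbb R^n$. It vanishes at $y=0$, and so does its derivative. This gives $A(t\xi)^\dagger\xi=A(0)^\dagger\xi$. Substituting in (3.1) and integrating over $t$, we obtain

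$$g(\xi)-g(0)+A(0)^\dagger\xi\in\mathbb R\xi.$$

Thus $\xi$ is an eigenvector of $A(0)^\dagger$, contrary to Lemma 2.2 (4). □

The next proof adapts the minimal-element argument of Gale and Nikaido [7].

**Lemma 3.2.** *If $0\ne x-z\in\mathcal K$, then $g(x)-g(z)\notin-\mathcal K$.*

*Proof.* Assume $z=0$ and $g(0)=0$, and let $S=\{x\in\mathcal K\setminus\{0\}:g(x)\in-\mathcal K\}$. If $0$ were a limit point of $S$, there would be a unit vector $u\in\mathcal K$ with $A(0)u\in-\mathcal K$, contrary to Lemma 2.2 (1). So $S$ is closed. If it is nonempty, it has a point $x$ with least first coordinate.

Suppose $x$ is null. Then $[g(x),x]\ge0$ by Lemma 3.1 (1). Since $g(x)\in-\mathcal K$, Lemma 2.1 (1) gives $g(x)\in\mathbb Rx$, contrary to Lemma 3.1 (2).

Hence $x\in int(\mathcal K)$. Take $\omega\in int(\mathcal K)$ and $\tau>0$ with $A(x)\omega=\tau\omega$. For small $t>0$,

$$g(x-t\omega)=g(x)-t\tau\omega+o(t)\in-\mathcal K.$$

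So $x-t\omega\in S$, which contradicts the choice of $x$. □

Condition (G) enters the proof of the main theorem only through the following lemma.

**Lemma 3.3.** *Assume (G) and $g(0)=0$. For every $R>0$, the set*

$$\mathcal B_R=\{x:\ -R\le[x,x]<0,\ \ (x,g(x))\in\mathcal F\}$$

*is bounded.*

*Proof.* Suppose $x^k\in\mathcal B_R$ and $\|x^k\|\to\infty$. Passing to a subsequence, and replacing $g$ by $-g(-\,\cdot)$ if necessary, we may assume that the first coordinates tend to $+\infty$. We mostly suppress the index $k$.

For $x=(x_1,\bar x)$, put $\nu=\bar x/\|\bar x\|$ and

$$\xi=\frac{(1,\nu)}{\sqrt2},\qquad\bar\xi=\frac{(1,-\nu)}{\sqrt2},\qquad E=\{(0,\bar y):\nu^T\bar y=0\}.$$

Then $\xi$ and $\bar\xi$ are null, $[\xi,\bar\xi]=1$, and $E=\{\xi,\bar\xi\}^\perp$. Write

$$x=p\xi-r\bar\xi,\qquad g(x)=P\xi+Q\bar\xi+w,\qquad w\in E.$$

Here $p\to\infty$, $r>0$ and $2pr=-[x,x]\le R$. We may assume $\xi\to\xi^*$, and then $x/\|x\|\to\xi^*$. Since $[x,g(x)]=pQ-rP$ and $[g(x),g(x)]=2PQ-\|w\|^2$, membership in $\mathcal F$ gives

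$$pQ\le rP,\qquad2PQ\le\|w\|^2,\qquad2pr\|w\|^2\le(pQ+rP)^2.\tag{3.2}$$

For $y\in E$, the vector

$$\zeta=\xi-\frac yp+\frac{\|y\|^2}{2p^2}\,\bar\xi$$

is null, and $x-p\zeta=y-\big(r+\|y\|^2/(2p)\big)\bar\xi$. By Lemma 3.1 (1), for all $t\le p$,

$$[g(x-p\zeta+t\zeta),\zeta]\le[g(x),\zeta]=Q+\frac{w^Ty}{p}+\frac{P\|y\|^2}{2p^2}=:\varphi_k(y).\tag{3.3}$$

Consequently, if $y^k\in E_k$, $y^k\to y^*$ and $\limsup\varphi_k(y^k)\le0$, then

$$[g(y^*+t\xi^*),\xi^*]\le0\qquad\forall t\in\mathbb R.\tag{3.4}$$

We first show that (G2) fails at $\xi^*$. If $Q\le0$, take $y=0$. If $Q>0$, then $P>0$ and $w\ne0$ by (3.2), and we take

$$y=-p\sqrt{2Q/P}\,\frac{w}{\|w\|}.$$

By (3.2), $\|y\|^2\le2pr\le R$ and $\varphi_k(y)=2Q-\sqrt{2Q/P}\,\|w\|\le0$. Along a subsequence we therefore obtain (3.4) for some $y^*$.

It follows that (G1) holds at $\xi^*$, so $P=o(p^2)$. By (3.2),

$$Q\le\frac{R|P|}{2p^2}\to0.$$

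Taking $y=0$ and $t=0$ in (3.3) gives $Q\ge[g(-r\bar\xi),\xi]\ge-Cr$. The constant $C$ is independent of $k$, because $r\to0$ and $g(0)=0$. Thus $|pQ+rP|\le r(Cp+2|P|)$, and the last inequality of (3.2) yields

$$\frac{\|w\|}{p}\le\sqrt{\frac{pr}2}\;\frac{Cp+2|P|}{p^2}\to0.$$

Hence $\limsup\varphi_k(y^k)\le0$ for *every* bounded sequence $y^k\in E_k$.

The limits of such sequences, together with $\xi^*$, span $(\xi^*)^\perp$. By (3.4), the function $[g(\cdot),\xi^*]$ is nonpositive on this hyperplane. It vanishes at $0$, so $[A(0)d,\xi^*]=0$ for all $d\in(\xi^*)^\perp$. This means $A(0)^\dagger\xi^*\in\mathbb R\xi^*$, contrary to Lemma 2.2 (4). □

## 4 Global Univalence and Uniqueness

It remains to compare points whose difference is spacelike. The key is the following local statement, in which $h$ is an arbitrary $C^1$ map.

**Lemma 4.1.** *Let $x$ be spacelike, and let $h$ be $C^1$ near $x$ with $(x,h(x))\in\mathcal F$. Suppose that $B=h'(x)$ is nonsingular and*

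$$(w,B^\dagger w)\notin\mathcal F\qquad\forall w\ne0.\tag{4.1}$$

*Then every neighborhood of $x$ contains a point $x'$ with $(x',h(x'))\in\mathcal F$ and $[x',x']>[x,x]$.*

*Proof.* We first note that

$$[B\eta,\eta]\ne0\qquad\text{for all null }\eta.\tag{4.2}$$

Otherwise $B^\dagger\eta$ is orthogonal to $\eta$, hence not timelike, and $(\eta,B^\dagger\eta)\in\mathcal F$. Let $v=h(x)$. We distinguish four cases.

*Case 1: $v=0$.* Let $w=(B^\dagger)^{-1}x$, and let $C$ be the open cone of spacelike vectors $y$ with $[x,y]<-\sqrt{[x,x][y,y]}$.

Suppose $[w,y]>0$ for some $y\in C$, and put $d=B^{-1}y$. Then $[x,d]=[w,y]>0$ and $h(x+td)/t\to y$. So $x'=x+td$ works for small $t>0$.

Otherwise $[w,\cdot]\le0$ on $\overline C$. The cone $C$ contains $\sigma x+z$ whenever $z\in x^\perp$ is timelike and $\sigma>\sqrt{-[z,z]/[x,x]}$. By Lemma 2.1 (3), $\overline C$ contains $x$ and all null vectors of $x^\perp$. These null vectors come in opposite pairs and span $x^\perp$. Hence $w=\kappa x$, and $[w,x]\le0$ gives $\kappa\ge0$. Then $(w,B^\dagger w)=(\kappa x,x)\in\mathcal F$, contrary to (4.1).

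*Case 2: $v$ is null and $[x,v]<0$.* Suppose some $d$ satisfies $[x,d]>0>[v,Bd]$. For small $t>0$, the vector $h(x+td)$ is spacelike, and the last inequality in (2.2) remains strict. So $x'=x+td$ works.

If no such $d$ exists, then $B^\dagger v=\kappa x$ with $\kappa\ge0$. Thus $(v,B^\dagger v)\in\mathcal F$, contrary to (4.1).

*Case 3: $v$ is null and $[x,v]=0$.* If the conclusion fails, then $x$ is a local maximizer of $[x',x']$ subject to

$$[h(x'),h(x')]=0,\qquad[x',h(x')]\le0.$$

By the Fritz John conditions [11], there are $\alpha\in\mathbb R$ and $\beta,\gamma\ge0$, not all zero, with

$$\gamma x=\alpha B^\dagger v+\beta(v+B^\dagger x).$$

Put $w=\alpha v+\beta x$. Then $B^\dagger w=\gamma x-\beta v$, and so

$$[w,w]=\beta^2[x,x],\qquad[B^\dagger w,B^\dagger w]=\gamma^2[x,x],\qquad[w,B^\dagger w]=\beta\gamma[x,x].$$

Therefore $(w,B^\dagger w)\in\mathcal F$, and (4.1) gives $w=0$. Since $v$ and $x$ are linearly independent, $\alpha=\beta=0$. Then $\gamma=0$, a contradiction.

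*Case 4: $v$ is spacelike.* If the last inequality in (2.2) is strict for $(x,v)$, take $x'=(1-t)x$ with $t>0$ small.

Otherwise put $s=\sqrt{[v,v]/[x,x]}$ and $\eta=v-sx$. Then $[\eta,x]=[\eta,\eta]=0$. By Lemma 2.3 (1), it suffices to find $x'$ near $x$ such that $[x',x']>[x,x]$ and $h(x')-s'x'$ is causal for some $s'>0$.

Assume $\eta\ne0$. By (4.2), we can choose the sign and a small $\delta>0$ so that $d=\pm\eta-\delta x$ satisfies $[(B-sI)d,\eta]>0$. Also $[x,d]>0$. For $x'=x+td$ with $t>0$ small, the vector

$$h(x')-sx'=\eta+t(B-sI)d+o(t)$$

is timelike, as required.

Assume $\eta=0$. Let $Z=(B-sI)x^\perp+\mathbb Rx$, so that

$$Z^\perp=\{w\in x^\perp:(B^\dagger-sI)w\in\mathbb Rx\}.$$

Every $w\in Z^\perp$ satisfies $[B^\dagger w,w]=s[w,w]$. By (4.2), $Z^\perp$ contains no null vector.

If $\dim Z^\perp\ge2$, then $Z^\perp$ contains some $w\ne0$ with $B^\dagger w=sw$. By (4.1), this $w$ is timelike, and Lemma 2.1 (3) produces a null vector in $Z^\perp$. Hence $\dim Z^\perp\le1$, and there is a timelike $z$ with $Z+\mathbb Rz=\mathbb R^n$.

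It follows that the map

$$(x',s',\rho)\mapsto\big(h(x')-s'x'-\rho z,\ [x',x']\big)$$

has surjective derivative at $(x,s,0)$. So in every neighborhood of this point it takes a value $(0,[x,x]+\delta)$ with $\delta>0$. There $h(x')-s'x'=\rho z$ is causal. □

A GUS Jacobian need not satisfy (4.1), because equality is allowed in (iii) and (iv). We get around this by a small linear change of coordinates on the graph of $g$, of the kind used in the Yosida regularization.

**Lemma 4.2.** *Assume (G) and $g(0)=0$. There is no $x^0$ such that $x^0$ and $g(x^0)$ are spacelike and $(x^0,g(x^0))\in\mathcal F$.*

*Proof.* Suppose there is. By Lemma 2.3 (2), $g(x^0)-sx^0$ is causal for some $s>0$. Let $R=-4[x^0,x^0]$. By Lemma 3.3, $\mathcal B_R$ lies in a closed ball $\Omega$ centered at $0$. Put $L=3\max_{x\in\Omega}\|A(x)\|$ and

$$U(x)=x-\epsilon g(x),\qquad V(x)=g(x)-\epsilon x.$$

We fix $\epsilon\in(0,1)$ so small that:

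- $\epsilon L\le1/4$ and $\epsilon<s<1/\epsilon$;
- $U(x^0)$ and $V(x^0)$ are spacelike;
- $A(x)-\epsilon I$ and $I-\epsilon A(x)$ are nonsingular for all $x\in\Omega$.

Define

$$S=\{x:\ -R\le[x,x]<0,\ \ (U(x),V(x))\in\mathcal F\}.$$

By Lemma 2.3 (3), $S\subset\mathcal B_R$. For $s'=(s-\epsilon)/(1-\epsilon s)>0$, the vector $V(x^0)-s'U(x^0)$ is a multiple of $g(x^0)-sx^0$. So $x^0\in S$ by Lemma 2.3 (1).

We claim that $S$ is closed, hence compact. Let $x^k\in S$ and $x^k\to x$. We only have to exclude $[x,x]=0$. By Lemma 2.3 (3), $g(x^k)-s_kx^k$ is causal with $\epsilon\le s_k\le1/\epsilon$, and we may assume $s_k\to\bar s>0$.

If $x=0$, let $u$ be a limit point of $x^k/\|x^k\|$. Then $A(0)u-\bar su$ is causal, while neither $u$ nor $A(0)u$ is timelike. This contradicts Lemma 2.2 (3).

If $x$ is null, then $[x,g(x)]\le0$ by continuity and $[x,g(x)]\ge0$ by Lemma 3.1 (1). So the causal vector $g(x)-\bar sx$ is orthogonal to $x$, and $g(x)\in\mathbb Rx$. This contradicts Lemma 3.1 (2), and the claim follows.

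For $x\in S$, Lemma 2.2 (2) gives

$$0\ge[x,g(x)]=\int_0^1[A(tx)x,x]\,dt\ge L[x,x].$$

Since $[x,x][g(x),g(x)]\le[x,g(x)]^2$, we also have $0\ge[g(x),g(x)]\ge L^2[x,x]$. Expanding $[U(x),U(x)]$, we obtain

$$\tfrac{17}{16}[x,x]\le[U(x),U(x)]\le\tfrac12[x,x]\qquad\forall x\in S.\tag{4.3}$$

Let $x^*$ maximize $[U(x),U(x)]$ on $S$. By (4.3), $U(x^*)$ is spacelike and

$$0>[x^*,x^*]\ge\tfrac{17}8[x^0,x^0]>-R.\tag{4.4}$$

The map $U$ is a diffeomorphism near $x^*$. Let $h=V\circ U^{-1}$ near $U(x^*)$. With $A=A(x^*)$, its derivative at $U(x^*)$ is the nonsingular matrix $B=(A-\epsilon I)(I-\epsilon A)^{-1}$.

We verify (4.1). Suppose $(w,B^\dagger w)\in\mathcal F$, and put $u=(I-\epsilon A^\dagger)^{-1}w$. Then

$$(u-\epsilon A^\dagger u,\ A^\dagger u-\epsilon u)\in\mathcal F.$$

Lemmas 2.3 (3) and 2.2 (3) force $u=0$, so $w=0$.

By Lemma 4.1, there are points $x$ arbitrarily close to $x^*$ with $(U(x),V(x))\in\mathcal F$ and a larger value of $[U(x),U(x)]$. By (4.4), those close enough to $x^*$ belong to $S$. This contradicts the choice of $x^*$. □

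We can now state the main result. Its first part is the nonlinear form of Lemma 2.2 (3), and thus of the nesting (2.1).

**Theorem 4.1.** *Let $n\ge3$, and let $f:\mathbb R^n\to\mathbb R^n$ be a $C^1$ map satisfying (G) such that $f'(x)$ has the GUS property for every $x\in\mathbb R^n$. Then:*

(1) *If $x\ne z$, $s>0$ and $f(x)-f(z)-sJ(x-z)\in\mathcal K$, then $f(x)-f(z)\in int(\mathcal K)$ or $z-x\in int(\mathcal K)$.*

(2) *$f$ is injective.*

(3) *For every $q\in\mathbb R^n$, $SOCCP(f,q)$ has at most one solution.*

*Proof.* (1). We may assume $z=0$ and $g(0)=0$. Put $v=g(x)$, and suppose that

$$v-sx\in\mathcal K,\qquad v\notin int(\mathcal K),\qquad x\notin-int(\mathcal K).$$

If $x\in\mathcal K$, then Lemma 2.1 (2) shows that $x$ is null and $v\in\mathbb Rx$. If $x\in-bd(\mathcal K)$, then $[v-sx,x]=[v,x]\ge0$ by Lemma 3.1 (1), and Lemma 2.1 (1) again gives $v\in\mathbb Rx$. Both conclusions contradict Lemma 3.1 (2). So $x$ is spacelike.

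Moreover $v\notin-\mathcal K$, since otherwise $sx\in-\mathcal K$. Thus $v$ is spacelike or null. If it is spacelike, then $(x,v)\in\mathcal F$ by Lemma 2.3 (1), contrary to Lemma 4.2.

If $v$ is null, then $[v-sx,v-sx]\ge0$ gives $[x,v]<0$. As $g$ is a local diffeomorphism, there are points $x^0$ arbitrarily close to $x$ with $g(x^0)$ spacelike. Those close enough satisfy $(x^0,g(x^0))\in\mathcal F$, again contrary to Lemma 4.2.

(2). Suppose, after a translation, that $g(x)=g(0)=0$ with $x\ne0$. By Lemma 3.2, $x$ is spacelike. By the implicit function theorem, for small $s>0$ the equation $g(x^0)=sx^0$ has a solution near $x$. This contradicts Lemma 4.2.

(3). Let $x\ne z$ be solutions, and put $y=J(f(x)+q)$ and $y'=J(f(z)+q)$. Then $y,y'\in\mathcal K$ and $[x,y]=[z,y']=0$. By Lemma 2.1 (1), either $x=0$, or $y=sx$ with $s\ge0$, where $x$ is null if $s>0$. The same holds for $z$, with a number $s'$.

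Let $u=x-z$ and $v=g(x)-g(z)=y-y'$. We show that, after interchanging $x$ and $z$ if necessary,

$$u\in-\mathcal K,\qquad v\in\mathcal K.\tag{4.5}$$

Since $u\neq0$, this contradicts Lemma 3.2.

Suppose one solution is zero, say $x=0$. Then $u=-z$ and $v=y-s'z$. If $s'=0$, then (4.5) holds. If $s'>0$, then $u$ is null and $v-s'u=y\in\mathcal K$, so (4.5) follows from (1).

Suppose both solutions are nonzero, and order them so that $s\ge s'$. By (2), $v=sx-s'z\ne0$. Hence $s>0$ and $x$ is null. Now $v-su=(s-s')z\in\mathcal K$. Also $v\notin int(\mathcal K)$, because $v+s'z=sx$ is null. By (1), $u\in-int(\mathcal K)$. Then $z=x-u\in int(\mathcal K)$, so $s'=0$ and $v=sx\in\mathcal K$. This is (4.5). □

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, the following statements hold:*

(1) *The set $\mathcal Q$ of vectors $q$ for which $SOCCP(f,q)$ is solvable is open and homeomorphic to $\mathbb R^n$. The solution depends continuously on $q\in\mathcal Q$.*

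(2) *For each $q$ and each $\mu>0$, the central path equation $f(x)+q=\mu Jx/[x,x]$ has at most one solution in $int(\mathcal K)$.*

*Proof.* (1). Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and let $F(z)=f(\Pi z)+z-\Pi z$ be the normal map [5]. Then $F(z)=-q$ if and only if $z=x-f(x)-q$ for a solution $x$, and in that case $x=\Pi z$. By Theorem 4.1 (3), $F$ is injective. The assertions follow from invariance of domain.

(2). Let $x\ne z$ be solutions, ordered so that $s=\mu/[x,x]\ge s'=\mu/[z,z]$. Put $u=x-z$ and $v=g(x)-g(z)=sx-s'z$. Then $v-su=(s-s')z\in\mathcal K$ and $[v,v]=ss'[u,u]$. By Theorem 4.1 (1), both $u$ and $v$ are timelike. Since

$$[u,x+z]=[x,x]-[z,z]\le0,\qquad[v,sx+s'z]=\mu(s-s')\ge0,$$

we have $u\in-\mathcal K$ and $v\in\mathcal K$. This contradicts Lemma 3.2. □

For polynomial maps with strict inequality in (iii), Condition (G) is automatic and solutions always exist.

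**Corollary 4.2.** *Let $f:\mathbb R^n\to\mathbb R^n$ be a polynomial map. Suppose that for every $x$, $f'(x)$ has the GUS property and $\xi^Tf'(x)\xi>0$ for all null $\xi$. Then $f$ is a diffeomorphism of $\mathbb R^n$, and $SOCCP(f,q)$ has exactly one solution for every $q$.*

*Proof.* For null $\xi$, the polynomial $t\mapsto\xi^Tf(z+t\xi)$ is strictly increasing, so (G2) holds. By Theorem 4.1, $f$ is injective. An injective polynomial self-map of $\mathbb R^n$ is surjective [1], so $f$ is a diffeomorphism.

By Corollary 4.1, it remains to show that $\mathcal Q$ is closed. Let $q^k\to q$, and let $x^k$ be the corresponding solutions. It suffices to exclude $\|x^k\|\to\infty$ along a subsequence.

Interior solutions equal $f^{-1}(-q^k)$ and are bounded. So we may assume $x^k=t_k\xi^k$, where $t_k\to\infty$ and the $\xi^k\in bd(\mathcal K)$ are unit vectors converging to some $\xi$. Complementarity and Lemma 3.1 (1) give $(\xi^k)^T(f(t\xi^k)+q^k)\le0$ for $t\le t_k$. In the limit, $\xi^T(f(t\xi)+q)\le0$ for all $t$, contrary to (G2). □

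Next we show that the whole space in Theorem 4.1 cannot be replaced by an order interval or by an arbitrary half-space. Let $R_\gamma$ denote the plane rotation through the angle $\gamma$.

**Example 4.1.** *On $H=\{x\in\mathbb R^n:x_2>0\}$, write $(x_2,x_3)=(r\cos\phi,r\sin\phi)$ with $|\phi|<\pi/2$, and let*

$$f(x)=\Big(\tfrac32x_1,\ r\cos\tfrac{9\phi}4,\ r\sin\tfrac{9\phi}4,\ x_4,\dots,x_n\Big).$$

*Then $f'$ is bounded and has the GUS property throughout $H$, but $f$ is not injective.*

Indeed, $f'(x)=\mathrm{diag}(\tfrac32,N,I_{n-3})$, where $N$ is orthogonally similar to $R_\gamma\,\mathrm{diag}(1,\tfrac94)$ and $\gamma=5\phi/4$. Since $|\gamma|<5\pi/8$, we have $\cos\gamma>-2/5$. Thus

$$\det N=\tfrac94,\qquad\operatorname{tr}N=\tfrac{13}4\cos\gamma>-3,$$

so $N$ has no eigenvalue in $(-\infty,0]$. Conditions (i) and (ii) follow, with $\tau=3/2$ and the eigenvector $(1,0,\dots,0)$.

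The symmetric part of $N$ has the eigenvalues $\tfrac{13}8\cos\gamma\pm\tfrac58$, which exceed $-3/2$. Since $N$ is $2\times2$, the symmetric part of $N^{-1}$ has the same eigenvalues divided by $\det N$, and these exceed $-2/3$. So (iii) and (iv) hold strictly.

On the other hand, the two points with $r=\cos(4\pi/9)$, $\phi=\pm4\pi/9$ and all other coordinates zero have the same image. Their distance from $(0,1,0,\dots,0)$ is $\sin(4\pi/9)<1$. For small $\delta>0$, they therefore lie in the order interval with end points $(\mp1,1+\delta,0,\dots,0)$, and this interval is contained in $H$.

Any order interval with nonempty interior is mapped onto this one by some $x\mapsto Tx+c$ with $T\mathcal K=\mathcal K$. The substitution $x\mapsto Tx$ shows that the GUS property is preserved by $M\mapsto T^TMT$. Hence $x\mapsto T^Tf(Tx+c)$ is a counterexample on that interval.

The last example shows that the assumptions of Theorem 4.1 imply neither monotonicity, nor the P-matrix condition, nor properness.

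**Example 4.2.** *Let $n=3$. For small $\delta>0$, choose a smooth function $\gamma$ on $[0,\infty)$ with $0\le\gamma\le3\pi/4$ and $|r\gamma'(r)|\le\delta$, equal to $3\pi/4$ near $0$ and to $0$ for $r\ge\delta$. Put*

$$f(x_1,\bar x)=\Big(x_1,\ \frac{R_{\gamma(\|\bar x\|)}\,\bar x}{\sqrt{1+\|\bar x\|^2}}\Big).$$

Such a function $\gamma$ exists because $\int_0^\delta dr/r$ diverges. The Jacobian has the form $\mathrm{diag}(1,N)$. By Theorem 2.1, it has the GUS property if $N$ has no eigenvalue in $(-\infty,0]$ and both $I+N$ and $I+N^{-1}$ are positive definite.

These conditions are open, and they hold for all rotations through angles between $0$ and $3\pi/4$. For $\|\bar x\|\le\delta$ we have $N=R_{\gamma(\|\bar x\|)}+O(\delta)$. For $\|\bar x\|\ge\delta$, the matrix $N$ is symmetric positive definite. So for small $\delta$ the Jacobian is bounded and has the GUS property everywhere, and Theorem 4.1 applies.

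However, $f'(0)$ has negative diagonal entries, so it is neither positive semidefinite nor a P-matrix. Also $f$ is bounded on the plane $x_1=0$, so it is not proper.

## 5 Conclusion

We have asked whether the GUS matrices of the second-order cone can take the place of P-matrices in the Gale–Nikaido theorem. For $n\ge3$ they cannot on order intervals. On $\mathbb R^n$ they can, for $C^1$ maps satisfying (G), and in particular for maps with bounded Jacobian. For these maps, the pointwise condition on the Jacobian gives injectivity, and at most one solution for each complementarity problem and each central path equation.

Two questions remain. We do not know whether (G) can be dropped. A counterexample would need a null direction $\xi$ near which $f$ grows at least quadratically along some sequence, while $\xi^Tf$ stays bounded above on a line parallel to $\xi$. We also do not know whether uniqueness for (1.2) persists when the Jacobian is assumed to have the GUS property only on $\mathcal K$.

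## References

[1] A. Białynicki-Birula and M. Rosenlicht, Injective morphisms of real algebraic varieties, Proc. Amer. Math. Soc., 13 (1962), 200–203.

[2] C. B. Chua, H. Lin, and P. Yi, Uniform nonsingularity and complementarity problems over symmetric cones, preprint, Nanyang Technological University.

[3] C. B. Chua and P. Yi, A continuation method for nonlinear complementarity problems over symmetric cones, SIAM J. Optim., 20 (2010), 2560–2583.

[4] R. W. Cottle, J.-S. Pang, and R. E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[5] F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[6] A. Fernandes, C. Gutierrez, and R. Rabanal, Global asymptotic stability for differentiable vector fields of $\mathbb R^2$, J. Differential Equations, 206 (2004), 470–482.

[7] D. Gale and H. Nikaido, The Jacobian matrix and global univalence of mappings, Math. Ann., 159 (1965), 81–93.

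[8] M. S. Gowda, R. Sznajder, and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra Appl., 393 (2004), 203–232.

[9] L. Kong, L. Tunçel, and N. Xiu, Homogeneous cone complementarity problems and P properties, arXiv:0904.1827.

[10] J. Ma and D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194.

[11] O. L. Mangasarian and S. Fromovitz, The Fritz John necessary optimality conditions in the presence of equality and inequality constraints, J. Math. Anal. Appl., 17 (1967), 37–47.

[12] J. J. Moré and W. C. Rheinboldt, On P- and S-functions and related classes of n-dimensional nonlinear mappings, Linear Algebra Appl., 6 (1973), 45–68.

[13] H. Schneider and M. Vidyasagar, Cross-positive matrices, SIAM J. Numer. Anal., 7 (1970), 508–519.

[14] B. Smyth and F. Xavier, Injectivity of local diffeomorphisms from nearly spectral conditions, J. Differential Equations, 130 (1996), 406–414.

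[15] J. Tao and M. S. Gowda, Some P-properties for nonlinear transformations on Euclidean Jordan algebras, Math. Oper. Res., 30 (2005), 985–1004.

[16] W. H. Yang and X. Yuan, The GUS-property of second-order cone linear complementarity problems, Math. Program., 141 (2013), 295–317. Theorem numbers refer to the preprint of April 20, 2010.
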